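\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\numberwithin{equation}{section}

\newtheorem{problem}{Problem}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathcal N}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\He}{He}
\renewcommand{\phi}{\varphi}
\renewcommand{\theta}{\vartheta}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Adaptive testing of the volatility of a L\'evy process}
\author{Claude}
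\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volatility of a L\'evy process is to be tested from $n$ increments of length $\Delta$, the jump measure being a nuisance parameter. Existing minimax results impose one known bound on the jump activity under both hypothesis and alternative. We determine the minimax separation radius for two unrelated bounds of general form. The result is non-asymptotic and uniform in $\Delta$, in the error level and in the hypothetical volatility, which may be zero. A single test attains the radius for all bounds on the alternative simultaneously. If the two activities differ, it can be polynomially smaller than the known rate. Confidence intervals of optimal adaptive length follow. When the side with the larger volatility has few jumps, we also find the exact separation constant and the exact minimax power.
\end{abstract}

\section{Introduction}

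On a discrete time grid, many small jumps look like Brownian motion. A statement about the volatility of a jump process therefore rests on an assumption about its jumps. For a test, some such assumption has to be part of the null hypothesis. There is no reason, however, why it should stay true when the hypothesis is false. We ask what a test can achieve if nothing is known about the jumps under the alternative.

Let $X$ be a L\'evy process with triplet $\T=(\sigma^2,b,\nu)$. The data are the increments $Y_k=X_{k\Delta}-X_{(k-1)\Delta}$, $k=1,\ldots,n$, whose characteristic function is
\[
\phi(u)=\exp\Big(\Delta\Big(ibu-\tfrac{\sigma^2}{2}u^2+\int(e^{iux}-1-iux{\bf 1}_{\{\abs x\le1\}})\,\nu(dx)\Big)\Big).
\]
No moments are assumed. Given $\sigma_0\ge0$ and two classes $\N_0,\N_1$ of L\'evy measures, we test $H_0:\T\in\Theta_0$ against $H_1:\T\in\Theta_1^\pm(r)$, where
\begin{equation}\label{EqProblem}
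\Theta_0=\{\T\,|\,\sigma^2=\sigma_0^2,\ \nu\in\N_0\},\qquad
\Theta_1^\pm(r)=\{\T\,|\pm(\sigma^2-\sigma_0^2)\ge r,\ \nu\in\N_1\}.
\end{equation}
As in Ingster and Suslina \cite{IS}, the separation radius is the smallest $r$ at which both error probabilities can be kept below a given $\alpha$.

Rei\ss\ \cite[Propositions 2.1 and 2.2]{R} treats the case where $\N_0$ and $\N_1$ both equal
\[
BG(\beta,R)=\Big\{\nu\,\Big|\,\int(2^{1-\beta}\abs x^\beta\vee x^2)\,\nu(dx)\le R\Big\}
\]
with known $\beta$ and $R$. For fixed $\sigma_0>0$ and for $\sigma_0=0$, respectively, his tests achieve the rates
\begin{equation}\label{EqOld}
n^{-1/2}+\Big(\frac{\Delta}{\log(e+n\Delta^{2-\beta})}\Big)^{(2-\beta)/2}
\qquad\text{and}\qquad\Big(\frac{\Delta}{\log n}\Big)^{(2-\beta)/\beta}.
\end{equation}
For $\Delta=\frac1n$ the first rate is optimal by Jacod and Rei\ss\ \cite{JR}.

Our main result, Theorem \ref{ThmMain}, gives the separation radius of \eqref{EqProblem} up to a constant, for classes defined by arbitrary envelope functions, together with an optimal test that does not depend on $\N_1$. For instance, let $\N_j=BG(\beta_j,R_j)$, $\Delta=\frac1n$ and $\sigma_0>0$. The radius against $\Theta_1^-$ then has the order
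\begin{equation}\label{EqTable}
\begin{cases}
n^{-1/2},&\beta_1\le1,\\
n^{-3(2-\beta_1)/(8-2\beta_1)},&\beta_0\le1<\beta_1,\\
(n\log n)^{-(4-\beta_0)(2-\beta_1)/(8-2\beta_1)},&1<\beta_0\le\beta_1,\\
(n\log n)^{-(2-\beta_1)/2},&1<\beta_1\le\beta_0,
\end{cases}
\end{equation}
and against $\Theta_1^+$ the two indices change places. For $\beta_0=1$, $\beta_1=3/2$ the two-sided rate is $n^{-3/10}$, whereas \eqref{EqOld}, applied to a class containing both, gives $(n\log n)^{-1/4}$. For $\sigma_0=0$, $\beta_0=1$, $\beta_1\le2/5$ we detect a Brownian component of variance of order $n^{-3/2}$ instead of $(n\log n)^{-1}$. For equal classes the theorem shows that both rates in \eqref{EqOld} are optimal at every sampling frequency, and it describes the transition between them as $\sigma_0\downarrow0$.

Section 2 contains the test, the lower bound and the resulting rates and confidence intervals. Exact constants are derived in Section 3. Each section ends with a discussion of related work. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. The Hellinger distance is $H(P,Q)=\norm{\sqrt{dP}-\sqrt{dQ}}_{L^2}$, and $z_\alpha=\Phi^{-1}(1-\alpha)$ is a standard normal quantile.

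A heuristic calculation shows where the new exponents come from. The jump measure
\begin{equation}\label{EqNura}
\nu_{r,a}=\frac r{2a^2}(\delta_a+\delta_{-a})
\end{equation}
makes up for a loss $r$ in volatility, and the activity index $\beta_1$ permits it if $r\lesssim a^{2-\beta_1}$. It leaves a fourth cumulant $ra^2$ per unit time. At the spatial resolution $h\approx\sqrt\Delta$ of the data this cumulant is hidden only if $ra^2/h^2$ is below the sampling error $n^{-1/2}$ plus the effect $h^{2-\beta_0}$ of the jumps permitted under $H_0$. Eliminating $a$ gives the middle lines of \eqref{EqTable} up to logarithms.

\section{Adaptive tests on volatility}

\subsection{General idea}

For $h>0$ put $y_h(x)=h^2\sin^2(x/h)\le x^2\wedge h^2$ and
\[
v(h)=\sigma^2+\int y_h\,d\nu,\qquad G_\nu(h)=\int(x^2\wedge h^2)\,\nu(dx).
\]
We think of $v(h)$ as the volatility seen at resolution $h$. It is accessible through
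\[
\chi(u):=\abs{\phi(u)}^2=\exp(-\Delta u^2v(2/u)),\qquad u>0.
\]
The double angle formula gives $v(h)-v(h/2)=h^{-2}\int y_h^2\,d\nu$. Since $y\le(y\wedge a^2)+y^2/(4a^2)$ for $y\ge0$, we have for all $a,h>0$
\begin{equation}\label{EqKey}
0\le v(h)-\sigma^2\le G_\nu(h),\qquad
v(h)-\sigma^2\le G_\nu(a)+\frac{h^2}{4a^2}\big(v(h)-v(h/2)\big).
\end{equation}
The first bound is the one behind \eqref{EqOld}. In the second, prior knowledge of $\nu$ is needed only at a scale $a$, which may be far below $h$. The remaining term can be estimated.

We describe jump classes by bounds on $G_\nu$. An \emph{envelope} is a non-decreasing function $G:(0,\infty)\to[0,\infty]$ such that $a^{-2}G(a)$ is non-increasing. Every $G_\nu$ is an envelope, and so are suprema and minima of envelopes. If even $a^{\beta-2}G(a)$ is non-increasing for some $\beta\in(0,2)$, we speak of a \emph{$\beta$-envelope}. A class $\N$ \emph{has envelope $G$} if
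\[
\underline\N(G):=\Big\{\nu\,\Big|\,\int\frac{x^2}{G(\abs x)}\,\nu(dx)\le1\Big\}\ \subseteq\ \N\ \subseteq\ \overline\N(G):=\{\nu\,|\,G_\nu\le G\}.
\]
The outer sets are nested because $x^2\wedge a^2\le G(a)x^2/G(\abs x)$. The class $BG(\beta,R)$ has envelope $R(2^{\beta-1}a^{2-\beta}\wedge1)$, and
\[
{\cal B}(\beta,R):=\Big\{\nu\,\Big|\,\int\abs x^\beta\nu(dx)\le R\Big\}
\]
has envelope $Ra^{2-\beta}$. The larger classes $\overline\N(Ra^{2-\beta})$ cover the $\beta$-stable processes. The choices $G=0$ and $G=\infty$ stand for no jumps and for unrestricted jumps.

Now compare a triplet with volatility $c>0$ and envelope $G_+$ to one with smaller volatility and envelope $G_-$. Write $G_\wedge=G_+\wedge G_-$ and let
\[
\eta=\sqrt{\log(1/\alpha)/n}
\]
be the noise level. The statistical error in $v(h)$ grows exponentially in $c\Delta/h^2$. Together with \eqref{EqKey} this suggests that the largest invisible difference in volatility is of order
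\begin{equation}\label{EqOmega}
\omega(c;G_+,G_-)=\inf_{0<a\le h\le\sqrt{c\Delta}}\Big\{G_-(a)+\frac{h^2}{a^2}\Big(G_\wedge(h)+c\eta\,e^{c\Delta/h^2}\Big)\Big\}.
\end{equation}
We shall prove this. The next lemma collects the scaling properties of $\omega$. There $\bar\omega(c)=\omega(c)/c$, and $\omega_A$ denotes \eqref{EqOmega} with $e^{Ac\Delta/h^2}$ in place of $e^{c\Delta/h^2}$.

\begin{lemma}\label{LemScale}
{\rm(a)} For $0<A\le A'$ we have $\omega_A\le\omega_{A'}\le(A'/A)^2e^{A'}\omega_A$.

{\rm(b)} The function $\bar\omega$ is non-increasing. If $G_-$ is a $\beta$-envelope, then
\[
\bar\omega(\lambda c)\le4\lambda^{-\beta/4}\bar\omega(c)+2\sqrt{\eta\,\bar\omega(c)},\qquad\lambda\ge1.
\]
\end{lemma}

\begin{proof}
For (a) replace $h$ by $(\sqrt{A'/A}\,h)\wedge\sqrt{c\Delta}$. Monotonicity in (b) follows on replacing $(a,h)$ by $\sqrt\lambda(a,h)$.

Suppose that $(a,h)$ gives the value $Bc<\infty$ in \eqref{EqOmega}, and put $t=\lambda^{\beta/8}$, $K=c\Delta/h^2\ge1$. If $ta\le h$, the pair $\sqrt\lambda(ta,h)$ shows $\bar\omega(\lambda c)\le t^{-2}B$. If $ta>h$, then $G_-(h)\le t^2Bc$. We take both variables equal to $\sqrt\lambda(\sqrt2h\wedge\sqrt{c\Delta})$ and use $\eta e^K\le B$ to get
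$\bar\omega(\lambda c)\le4t^{-2}B+\eta e^{(K/2)\vee1}\le4t^{-2}B+\sqrt{e\eta B}$.
\end{proof}

\subsection{Test construction and properties}

The best resolution $h$ depends on the alternative, and for small $\sigma_0$ it may lie anywhere in an unbounded range of scales. To avoid paying for a search, we read off the candidates from the lower quantiles of the data.

Let $n\ge4$, $m=\lfloor n/4\rfloor\ge n/8$ and $Z_k=Y_{2k}-Y_{2k-1}$ for $k\le2m$. The $Z_k$ have characteristic function $\chi=\chi_\T$. Denote the distribution function of $\abs{Z_k}$ by $Q_\T$ and set
\[
\hat Q(x)=\frac1m\sum_{k=1}^m{\bf 1}_{\{\abs{Z_k}\le x\}},\quad
\hat h_j=\min\{x\ge0\,|\,\hat Q(x)\ge2^{-j}\},\quad
\hat\chi(u)=\frac1m\sum_{k=m+1}^{2m}\cos(uZ_k).
\]
Let $\Cn$ be the set of all triplets $\T$ with
\begin{equation}\label{EqCn}
\norm{\hat Q-Q_\T}_\infty\le4\eta\quad\text{and}\quad
\abs{\hat\chi(u)-\chi_\T(u)}\le8\eta\sqrt{j+1}\ \text{ for }u\in\{2/\hat h_j,4/\hat h_j\},
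\end{equation}
the latter for all integers $j\ge0$ with $\hat h_j>0$. Our test is
\begin{equation}\label{EqTest}
\text{reject $H_0$ if }\Cn\cap\Theta_0=\emptyset.
\end{equation}
Classes are understood to be Borel sets for the weak topology of the measures $(x^2\wedge1)\nu(dx)$. The acceptance region is then a projection of a Borel set, hence universally measurable.

\begin{proposition}\label{PropUpper}
Let $\alpha\le1/5$. Every triplet satisfies $P_\T(\T\in\Cn)\ge1-\alpha$. There is a universal constant $C$ such that any two triplets $\T_\pm\in\Cn$ with $\sigma_+^2>\sigma_-^2$ and $\nu_\pm\in\overline\N(G_\pm)$ satisfy
\[
\sigma_+^2-\sigma_-^2\le C\,\omega(\sigma_+^2;G_+,G_-).
\]
\end{proposition}

\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality $P_\T(\norm{\hat Q-Q_\T}_\infty>t)\le2e^{-2mt^2}$ (Massart \cite{M}) and Hoeffding's inequality, applied conditionally on $Z_1,\ldots,Z_m$, give
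$P_\T(\T\notin\Cn)\le2\alpha^4+4\sum_{j\ge0}\alpha^{4(j+1)}\le\alpha$.

The second assertion is deterministic. Put $c=\sigma_+^2$, $r=c-\sigma_-^2$, fix $a\le h\le\sqrt{c\Delta}$ and let $K=c\Delta/h^2\ge1$. By Lemma \ref{LemScale}(a) it suffices to prove
\begin{equation}\label{EqGoal}
r\lesssim G_-(a)+\frac{h^2}{a^2}\big(G_\wedge(h)+c\eta e^{513K}\big).
\end{equation}
Since $r\le c$, we may assume that $G_\wedge(h)\le c$ and that $\eta e^{513K}$ is below a small universal constant.

\emph{Case $G_-(h)\le G_+(h)$.} We may assume $r>G_-(h)$. For $u\in[2/h,4/h]$ the first part of \eqref{EqKey} yields
\[
\chi_-(u)-\chi_+(u)\ge e^{-c\Delta u^2}\big(e^{(r-G_-(h))\Delta u^2}-1\big)\ge4e^{-16K}\,\frac{r-G_-(h)}c.
\]
The probability density $w(t)=(1-\abs{t-3})_+$ has cosine transform $f(z)=2\cos(3z)(1-\cos z)/z^2$, and $f'$ is integrable. By partial integration and \eqref{EqCn},
\[
\int_2^4w(t)(\chi_--\chi_+)(t/h)\,dt=\int f(z/h)\,d(Q_--Q_+)(z)\le8\eta\norm{f'}_{L^1}.
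\]
Hence $r-G_\wedge(h)\lesssim c\eta e^{16K}$, which implies \eqref{EqGoal}.

\emph{Case $G_+(h)<G_-(h)$.} Here $G_+(h)\le c$. We first find a quantile close to $h$. Under $\T_+$, $Z_1$ is the sum of a normal variable with variance $2c\Delta$ and density $g$, say, and an independent symmetric variable $J$. Its density is
\[
p(x)=e^{-x^2/(4c\Delta)}\,\E[g(J)\cosh(xJ/(2c\Delta))].
\]
Thus $p(x)\ge e^{-1/4}p(0)$ for $\abs x\le h$, and $p\le p(0)$ everywhere because $\chi_+\ge0$. For $u\le1/h$ we have $u^2G_+(2/u)\le4G_+(h)/h^2$ and so $\chi_+(u)\ge e^{-5K}$. Fourier inversion gives $p(0)\ge e^{-5K}/(\pi h)$. Consequently
\[
q:=Q_+(h)\ge0.49\,e^{-5K},\qquad Q_+(h/4)\le e^{1/4}q/4\le q/3.
\]
Our assumption on $\eta$ ensures $4\eta\le q/10$, so that $\hat Q(h)\ge0.9q>2\hat Q(h/4)$. The smallest $j\ge0$ with $2^{-j}\le\hat Q(h)$ has $2^{-j}>\hat Q(h)/2$. It follows that $\hat h:=\hat h_j\in(h/4,h]$ and $j+1\le16K$.

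The frequencies $u=2/\hat h$ and $u=4/\hat h$ lie in $[2/h,16/h]$. There $\chi_+(u)\ge e^{-2c\Delta u^2}\ge e^{-512K}$, while $\abs{\chi_+(u)-\chi_-(u)}\le64\eta\sqrt K$ by \eqref{EqCn}. Taking logarithms, we see that $v_+$ and $v_-$ differ at $\hat h$ and at $\hat h/2$ by at most $E:=32c\eta e^{513K}$. Also $v_+(\hat h)-v_+(\hat h/2)\le G_+(h)$. The second part of \eqref{EqKey}, applied to $\T_-$, now gives
\[
c\le v_+(\hat h)\le v_-(\hat h)+E\le c-r+G_-(a)+\frac{h^2}{4a^2}\big(G_+(h)+2E\big)+E,
\]
which is \eqref{EqGoal}.
\end{proof}

\subsection{Lower bound}

For symmetric $\nu$ let $P_{c,\nu}$ be the law of $Y_1$ under the triplet $(c,0,\nu)$. The following inequality compares two such laws through their cumulants. It places no restriction on the jump intensities.

\begin{lemma}\label{LemHell}
Let $P_0,P_1$ be symmetric infinitely divisible laws with compactly supported L\'evy measures and Gaussian components of variance at least $s>0$. If $\kappa_k$ is the $k$th cumulant of $P_1$ minus that of $P_0$, then
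\[
H^2(P_0,P_1)\le\frac14\sum_{k\ge2}\frac{\kappa_k^2}{k!\,s^k}.
\]
\end{lemma}

\begin{proof}
Write the characteristic functions as $e^{\Psi_0},e^{\Psi_1}$. The $\kappa_k$ grow at most geometrically and $(\Psi_1-\Psi_0)(u)=\sum_k\kappa_k(iu)^k/k!$. Let $g_s$ be the density of $N(0,s)$, let $\He_k$ be the monic Hermite polynomials, and put
\[
f(x)=\sum_{k\ge2}\frac{\kappa_k}{k!\,s^{k/2}}\He_k(x/\sqrt s),\qquad\text{so that}\qquad\int f^2g_s=\sum_{k\ge2}\frac{\kappa_k^2}{k!\,s^k}.
\]
The Fourier transform of $fg_s$ is $(\Psi_1-\Psi_0)(u)e^{-su^2/2}$. For $t\in[0,1]$ the law with exponent $(1-t)\Psi_0+t\Psi_1$ has a positive density $p_t=g_s*q_t$, where $q_t$ is a probability measure. Fourier inversion shows $\partial_tp_t=(fg_s)*q_t$, and the Cauchy--Schwarz inequality gives $(\partial_tp_t)^2\le p_t\cdot((f^2g_s)*q_t)$. Therefore, almost everywhere,
\begin{equation}\label{EqPointwise}
(\sqrt{p_1}-\sqrt{p_0})^2\le\int_0^1\frac{(\partial_tp_t)^2}{4p_t}\,dt\le\frac14\int_0^1(f^2g_s)*q_t\,dt.
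\end{equation}
Integration over the real line completes the proof.
\end{proof}

We now exchange a part $r$ of the volatility for the jumps $\nu_{r,a}$ from \eqref{EqNura}. Additional jumps of size at least $h$ cancel the low order cumulants created by this exchange.

\begin{lemma}\label{LemStep}
Let $0<r\le c/2$ and $0<a\le h\le\sqrt{c\Delta}$, and put $K=c\Delta/h^2$, $\rho=ra^2/h^2$. There are symmetric measures $\mu_\pm$ on $\{h\le\abs x\le Kh\}$, both zero if $K=1$, such that
\[
\int x^2(\mu_++\mu_-)(dx)\le\rho,\qquad H(P_{c,\mu_+},P_{c-r,\nu_{r,a}+\mu_-})\le9\,\frac\rho c\,e^{-K/400}.
\]
\end{lemma}

\begin{proof}
Let $d=\lfloor K/200\rfloor$ and $L=(1\vee\pi d)h\le Kh$. For even polynomials $p$ put $\ell(p)=r(p(a)-p(0))$. We claim that there is a signed measure $w$ on $[h,L]$, of total variation at most $\rho$, with $\int p\,dw=\ell(p)$ for all even $p$ of degree at most $d$.

For $d=0$ take $w=0$. For $d\ge1$ write $\norm p=\max_{[0,L]}\abs p$. By Bernstein's inequality the even trigonometric polynomial $T(t)=p(L\sin t)$ satisfies $\abs{T'}\le d\norm p$ and $\abs{T''}\le d^2\norm p$. A point $x\in[0,h]$ corresponds to $t=\arcsin(x/L)\le x/(2dh)$. Hence $\abs{p(x)}\le\abs{p(h)}+\norm p/2$ on $[0,h]$, which gives $\norm p\le2\max_{[h,L]}\abs p$. Since $T'(0)=0$,
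\[
\abs{\ell(p)}\le\frac{ra^2}{8h^2}\norm p\le\rho\max_{[h,L]}\abs p.
\]
The claim follows from the Hahn--Banach and Riesz theorems.

Let $\bar w$ be the average of $w$ and its reflection at zero, and let $\mu_+-\mu_-$ be the Jordan decomposition of $x^{-2}\bar w(dx)$. The odd cumulants of both laws vanish. For even $j\ge0$ the cumulants of order $j+2$ differ by $\Delta(\ell(x^j)-\int x^jdw)$. This is zero for $j\le d$ and at most $2\Delta\rho L^j$ in modulus otherwise. Lemma \ref{LemHell} with $s=c\Delta/2$ yields
\[
H^2\le4\Big(\frac\rho c\Big)^2\sum_{j>d}\frac{\lambda^j}{j!},\qquad\lambda=\frac{L^2}s=\frac{2(1\vee\pi d)^2}K.
\]
If $d=0$, the sum is at most $e^2$. If $d\ge1$, then $\lambda\le d/10$ and $\lambda^j/j!\le(e\lambda/j)^j\le e^{-j}$. In both cases the sum is at most $e^3e^{-K/200}$, and $4e^3\le81$.
\end{proof}

Lemma \ref{LemStep} needs a Gaussian component on both sides. We reach volatility zero by halving this component infinitely often.

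\begin{proposition}\label{PropLower}
Let $\eta$ in \eqref{EqOmega} be any number in $(0,1]$. There is a universal constant $C$ such that, whenever $0<r\le c/2$ and $r\le\omega(c;G_+,G_-)/C$, there exist symmetric $\nu_\pm\in\underline\N(G_\pm)$ with
\[
H(P_{c,\nu_+},P_{c-r,\nu_-})\le\eta/4.
\]
If $G_-$ is a $\beta$-envelope, the condition $r\le c/2$ can be relaxed to $r\le c$, with $C$ depending on $\beta$ only.
\end{proposition}

\begin{proof}
For the first assertion put $\beta=0$, $\Sigma=1$, and for the second $\Sigma=\sum_{j\ge0}2^{-j\beta^2/4}$. Let $\eps=1/(144\Sigma)$. By Lemma \ref{LemScale}(a) it suffices to consider $r\le\eps\,\omega_{1/400}$. Replacing $G_\pm$ by $G_\pm\wedge(r/\eps)$ preserves all assumptions and shrinks the classes. So we may assume that the envelopes are finite, hence continuous.

\emph{Choice of scales.} Put $S(h)=c\eta\exp(c\Delta/(400h^2))$. Take $h=\sqrt{c\Delta}$ if $G_\wedge\le S$ at this point. Otherwise take the solution $h<\sqrt{c\Delta}$ of $G_\wedge(h)=S(h)$. In either case
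\[
r/\eps\le G_-(a)+2S(h)h^2/a^2\quad\text{for all }a\le h.
\]
If $h=\sqrt{c\Delta}$ and $r<4\eps S(h)$, then $r\le c\eta/4$. Lemma \ref{LemHell} gives $H(P_{c,0},P_{c-r,0})\le r/c$ and we are done. In all other cases the choice $a^2=h^2(1\wedge4\eps S(h)/r)$ leads to
\begin{equation}\label{EqBudget}
r\le4\eps G_-(a),\qquad\rho:=ra^2/h^2\le4\eps S(h).
\end{equation}
Indeed, for $r\ge4\eps S(h)$ the preceding inequality gives $G_-(a)\ge r/(2\eps)$. For $r<4\eps S(h)$ we have $a=h<\sqrt{c\Delta}$ and $G_-(a)\ge S(h)$.

\emph{Iteration.} Let $c_j=(2^{-j}c)\vee(c-r)$ and $r_j=c_j-c_{j+1}$. Only indices $j\ge0$ with $r_j>0$ are used below; for $r\le c/2$ this is just $j=0$. They satisfy $c_j=2^{-j}c$ and $r_j\le(c_j/2)\wedge(2^{-j}r)$. Apply Lemma \ref{LemStep} to $c_j$, $r_j$ and
\[
h_j=2^{-j/2}h,\qquad a_j=2^{-j(2+\beta)/4}a.
\]
Call the resulting measures $\mu_\pm^j$ and the Hellinger distance $H_j$. The value of $K$ does not depend on $j$, and $\rho_j\le2^{-j(1+\beta/2)}\rho$. From \eqref{EqBudget} and the envelope properties we get
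\[
\frac{r_j}{G_-(a_j)}\le4\eps2^{-j\beta^2/4},\qquad
\int\frac{x^2}{G_\wedge(\abs x)}\,\mu_\pm^j(dx)\le4\eps2^{-j\beta/2},\qquad
H_j\le36\eps\eta\,2^{-j\beta/2}.
\]
For the middle bound note that either $K=1$ and $\mu^j_\pm=0$, or $G_\wedge(h_j)\ge2^{-j}G_\wedge(h)=2^{-j}S(h)$. Therefore
\[
\nu_+=\sum_j\mu_+^j\in\underline\N(G_+),\qquad\nu_-=\sum_j(\nu_{r_j,a_j}+\mu_-^j)\in\underline\N(G_-),
\]
and both measures have finite second moment.

Let $P^J$ be the law with volatility $c_J$ and jump measure $\sum_{j<J}(\nu_{r_j,a_j}+\mu_-^j)+\sum_{j\ge J}\mu_+^j$. The laws $P^J$ and $P^{J+1}$ arise from the pair in step $J$ by convolution with a common law, so $H(P^J,P^{J+1})\le H_J$. Thus $(P^J)$ converges in Hellinger distance, necessarily to its weak limit $P_{c-r,\nu_-}$. Since $P^0=P_{c,\nu_+}$ and $\sum_jH_j\le36\eps\Sigma\eta=\eta/4$, the proof is complete.
\end{proof}

\subsection{Optimal separation}

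Return to \eqref{EqProblem} and let $\N_0,\N_1$ have envelopes $G_0,G_1$. The hypothesis carries the larger volatility in the test against $\Theta_1^-$ and the smaller one in the test against $\Theta_1^+$. Accordingly we define
\[
\varrho^-=\sigma_0^2\wedge\omega(\sigma_0^2;G_0,G_1),\qquad
\varrho^+=\sup\{r>0\,|\,\omega(\sigma_0^2+r;G_1,G_0)\ge r\},
\]
with the conventions $\omega(0)=0$ and $\sup\emptyset=0$.

\begin{theorem}\label{ThmMain}
For each $\beta\in(0,2)$ there is a constant $C$, depending on nothing else, with the following property. Let $\alpha\in(0,1/5]$, $n\ge C\log(1/\alpha)$, $\Delta>0$, $\sigma_0\ge0$, and let $\N_0$ have a $\beta$-envelope $G_0$. Then the test \eqref{EqTest} has level $\alpha$ on $\Theta_0$. Moreover, for every class $\N_1$ with any envelope $G_1$ and for both signs:
\begin{enumerate}
\item[\rm(a)] if $r>C\varrho^\pm$, the test \eqref{EqTest} has power at least $1-\alpha$ throughout $\Theta_1^\pm(r)$;
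\item[\rm(b)] if $0<r<\varrho^\pm/C$, no test of level $\alpha$ has power at least $1-\alpha$ throughout $\Theta_1^\pm(r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The level follows from Proposition \ref{PropUpper}. For (a) it suffices to show that $\Cn$ never meets both $\Theta_0$ and $\Theta_1^\pm(r)$. For (b) it suffices to find one triplet in each set such that the laws of $Y_1$ satisfy $H\le\eta/4$. Indeed, by Le Cam's inequality the two error probabilities of any test then add up to at least
\[
\tfrac12(1-H^2/2)^{2n}\ge\tfrac12e^{-2nH^2}\ge\tfrac12\alpha^{1/8}>2\alpha.
\]
For the minus sign both facts are immediate from Proposition \ref{PropUpper} and the first part of Proposition \ref{PropLower}, with $c=\sigma_0^2$.

For the plus sign put $F(r)=\omega(\sigma_0^2+r;G_1,G_0)/r$, which is non-increasing by Lemma \ref{LemScale}(b). We claim that for each $B\ge1$ there are $M$ and $\eta_0$, depending on $B$ and $\beta$ only, such that for $\eta\le\eta_0$
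\begin{equation}\label{EqF}
F(r)\le B\quad\Longrightarrow\quad F(Mr)<1/B.
\end{equation}
Take $M\ge2B^2$ and write $c=\sigma_0^2+r$, $\lambda c=\sigma_0^2+Mr$. Then $F(Mr)\le(\lambda/M)F(r)$, which settles the case $\lambda<M/B^2$. If $\lambda\ge M/B^2$, then $Mr\ge\lambda c/2$. Since $\bar\omega(c)\le B$, Lemma \ref{LemScale}(b) gives
\[
F(Mr)\le2\bar\omega(\lambda c)\le8B(M/B^2)^{-\beta/4}+4\sqrt{\eta B}.
\]
This is less than $1/B$ for large $M$ and small $\eta$, proving \eqref{EqF}.

Now let $B$ exceed the constants of both propositions. If $r>M\varrho^+$, then $F(r/M)<1$, so $F<1/B$ on $[r,\infty)$, and Proposition \ref{PropUpper} gives (a). If $r<\varrho^+/M$, then $F(Mr)\ge1$, so $F(r)>B$, and the second part of Proposition \ref{PropLower} gives (b).
\end{proof}

For power envelopes the infimum \eqref{EqOmega} is easily evaluated. Let $h_*$ be the largest $h\le\sqrt{c\Delta}$ with $G_\wedge(h)\le c\eta e^{c\Delta/h^2}$, and put $S_*=c\eta e^{c\Delta/h_*^2}$. As $G_\wedge$ is non-decreasing and $e^K/K$ increases for $K\ge1$, every admissible $h$ satisfies
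\[
G_\wedge(h)+c\eta e^{c\Delta/h^2}\ge S_*\,(1\vee h_*^2/h^2).
\]
For $G_-(a)=R_-a^{2-\beta_-}$ it follows that $\omega$ is at least as large as each of the two terms in
\begin{equation}\label{EqPower}
\omega(c;G_+,G_-)\asymp S_*+R_-^{2/(4-\beta_-)}(h_*^2S_*)^{(2-\beta_-)/(4-\beta_-)}.
\end{equation}
The matching upper bound comes from $h=h_*$ and $a=h_*\wedge(h_*^2S_*/R_-)^{1/(4-\beta_-)}$. If $G_\wedge(h)\asymp Rh^{2-\beta}$ on $(0,\sqrt{c\Delta}]$, then solving for $h_*$ gives
\begin{equation}\label{EqHstar}
h_*^2\asymp\frac{c\Delta}{\log(e+x)}\ \text{ with }x=\frac{R\Delta^{1-\beta/2}}{c^{\beta/2}\eta},\qquad S_*\asymp c\eta+Rh_*^{2-\beta}.
\end{equation}

\begin{corollary}\label{CorRates}
{\rm(a)} Let $\N_0=\N_1$ have envelope $Ra^{2-\beta}$ with $\beta\in(0,2)$, $R>0$, and let $\eta\le\eta_0(\beta)$. With constants depending on $\beta$ only, and with the second term read as zero for $\sigma_0=0$,
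\[
\varrho^-\vee\varrho^+\asymp\sigma_0^2\eta+R\Big(\frac{\sigma_0^2\Delta}{\log(e+R\sigma_0^{-\beta}\Delta^{1-\beta/2}/\eta)}\Big)^{\frac{2-\beta}2}+R^{\frac2\beta}\Big(\frac\Delta{\log(1/\eta)}\Big)^{\frac{2-\beta}\beta}.
\]

For the next two parts fix $\alpha$, $\sigma_0$ and $\N_j=BG(\beta_j,R_j)$ with $\beta_0\in(0,2)$, $\beta_1\in[0,2)$, $R_j>0$. Put $\beta=\beta_0\wedge\beta_1$ and let $n\to\infty$.

{\rm(b)} If $\sigma_0>0$ and $\Delta\le1$, then with $h_n^2=\Delta/\log(e+n\Delta^{2-\beta})$ and $s_n=n^{-1/2}+h_n^{2-\beta}$
\[
\varrho^-\asymp s_n+(h_n^2s_n)^{\frac{2-\beta_1}{4-\beta_1}},\qquad
\varrho^+\asymp s_n+(h_n^2s_n)^{\frac{2-\beta_0}{4-\beta_0}}.
\]

{\rm(c)} If $\sigma_0=0$ and $\Delta=\frac1n$, then with $\gamma=\frac{(4-\beta)(2-\beta_0)}{2\beta_0+\beta(2-\beta_0)}$
\[
\varrho^+\asymp\begin{cases}n^{-3(2-\beta_0)/(2\beta_0)},&\beta_1\le2\beta_0/(6-\beta_0),\\
(n\log n)^{-\gamma},&\beta_1>2\beta_0/(6-\beta_0).\end{cases}
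\]
\end{corollary}

\begin{proof}
By \eqref{EqF}, $F(r)\asymp1$ implies $\varrho^+\asymp r$ when $\eta$ is small.

(a) Here \eqref{EqPower} reduces to $\omega(c)\asymp S_*$. By \eqref{EqHstar}, $\omega$ is increasing up to constants, and $\omega(\sigma_0^2)$ has the order of the first two terms. The third term, say $c_*$, satisfies $\omega(c_*)\asymp c_*$. Put $r=\omega(\sigma_0^2)+c_*$. If $\sigma_0^2\le c_*$, then $r\asymp c_*\asymp\sigma_0^2+r$. If $\sigma_0^2>c_*$, then $c_*\lesssim\omega(\sigma_0^2)\lesssim\sigma_0^2$, because $\bar\omega$ is non-increasing. In both cases $F(r)\asymp1$, and clearly $\varrho^-\le r$.

(b) On bounded intervals the envelopes satisfy $G_j(a)\asymp a^{2-\beta_j}$. Apply \eqref{EqPower} and \eqref{EqHstar} with $c\in[\sigma_0^2,2\sigma_0^2]$, and note that the resulting rates tend to zero.

(c) Let $c$ be the stated rate. In the first case $x\lesssim1$ in \eqref{EqHstar}, so $h_*^2\asymp c/n$ and $S_*\asymp c/\sqrt n$. In the second case $\beta(\gamma+1)>1$, so $\log x\asymp\log n$, $h_*^2\asymp c/(n\log n)$ and $S_*\asymp h_*^{2-\beta}$. In both cases \eqref{EqPower} with $\beta_-=\beta_0$ gives $\omega(c)\asymp c$.
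\end{proof}

Part (b) with $\Delta=\frac1n$ is \eqref{EqTable}. Since $\Cn$ does not depend on $\sigma_0$ or $\N_0$ either, the theorem also settles how far confidence intervals can adapt.

\begin{corollary}\label{CorCI}
In the setting of Theorem \ref{ThmMain} let $I_n$ be the convex hull of $\{\sigma^2\,|\,\T\in\Cn,\ \nu\in\N_1\}$. It covers $\sigma^2$ with probability at least $1-\alpha$ whenever $\nu\in\N_1$. For every $\sigma_0$ and $\N_0$ as in the theorem,
\[
\inf_{\T\in\Theta_0}P_\T\big(I_n\subseteq[\sigma_0^2-C\varrho^-,\sigma_0^2+C\varrho^+]\big)\ge1-\alpha.
\]
For no interval with this coverage can either margin $C\varrho^\pm$ be replaced by a number below $\varrho^\pm/C$.
\end{corollary}

\begin{proof}
The first two statements hold on the event $\{\T\in\Cn\}$, by the proof of Theorem \ref{ThmMain}(a). Suppose that some interval achieved a smaller margin. Rejecting $H_0$ whenever the interval exceeds that margin would contradict Theorem \ref{ThmMain}(b).
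\end{proof}

\subsection{Discussion and extensions}

The single frequency test of \cite{R} does not adapt. It examines $\abs{\phi(U_n)}$ at a frequency $U_n$ chosen for the null class. Jumps of size $\pm1/U_n$ from $BG(\beta_1,R_1)$ can raise $v(2/U_n)$ by a multiple of $U_n^{\beta_1-2}$, and lowering $\sigma^2$ by the same amount restores the Brownian value of $\abs{\phi(U_n)}$. The Chebyshev bound which controls the level of that test then also bounds its power. The gain in \eqref{EqTable} is due to the second frequency in \eqref{EqKey} and to the positivity of $\nu$. On the other hand, \cite{R} has small explicit constants. We have not optimised ours, nor do we address the computation of \eqref{EqTest}. The tests of the next section are explicit.

The lower bound of Jacod and Rei\ss\ \cite{JR} makes two characteristic exponents agree on an interval and uses a common Brownian part to damp the remaining frequencies. Lemma \ref{LemStep} matches cumulants instead, and its bound keeps the factor $\rho/c$. This is what makes the result uniform across the phase transitions. The iteration removes the need for a common Brownian part. We know of no earlier lower bound for the second rate in \eqref{EqOld}. Moment matching by duality, combined with Hermite expansions, is a standard tool for Gaussian mixtures, see Lepski, Nemirovski and Spokoiny \cite{LNS} and Cai and Low \cite{CL11}. Lemma \ref{LemHell} transfers it to infinitely divisible laws.

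The work closest to our new exponents is that of Carpentier, Duval and Mariucci \cite{CDM}. They bound the total variation distance between increments with small jumps and Gaussian increments by third and fourth cumulants, under a decay condition on the characteristic function, and they construct matching tests. In our notation this concerns $G_+=0$, and the order of $\omega$ in that case can be anticipated from their bounds. A fourth moment test for jumps already appears in \cite[Section 3.1]{R}. Combinations of frequencies that cancel the volatility are used there in Section 3.2, following Belomestny \cite{B}. Jacod and Todorov \cite{JT} use symmetrised increments and several frequencies to remove the bias caused by stable-like jumps.

The quantity $\omega$ plays the part of the ordered modulus between two classes in Cai and Low \cite{CL04}. Inverting a distribution-free confidence band goes back at least to Donoho \cite{D}. For L\'evy processes, Neumann and Rei\ss\ \cite{NR} fit the empirical characteristic function by minimum distance, and Papagiannouli \cite{P} selects the frequency for point estimation by a Lepski\u{\i} rule. Wang, Chai and Gao \cite{WCG} use constraints on characteristic functions to build adaptive intervals for a location parameter in a contaminated Gaussian model.

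The L\'evy structure is essential for our rates. Liu \cite{L} shows that the logarithmic gain in the rate of \cite{JR} is lost over general It\^o semimartingales. In addition, a volatility that moves in time produces a fourth cumulant of its own.

\begin{problem}
How regular in time must the characteristics of a semimartingale be for \eqref{EqTable} to remain valid in tests on the integrated volatility?
\end{problem}

\section{Exact separation constants}

\subsection{General idea}

If the jumps on the side of the larger volatility are negligible, only the sampling error limits our knowledge of the fourth cumulant, and a Gaussian limit problem appears. Fix $\beta\in(0,2)$, $R,\theta>0$ and a class $\cal M$ with envelope $G$. Let $n\to\infty$ with $\Delta=\Delta_n\le1$. We study the problems
\begin{align*}
{\rm(A)}\quad&H_0:\sigma^2=\sigma_0^2,\ \nu\in{\cal M}&&\text{versus}\quad H_1:\abs{\sigma^2-\sigma_0^2}\ge r_n,\ \nu\in{\cal B}(\beta,R),\\
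{\rm(B)}\quad&H_0:\sigma^2=0,\ \nu\in{\cal B}(\beta,R)&&\text{versus}\quad H_1:\sigma^2\ge r_n,\ \nu\in{\cal M},
\end{align*}
with fixed $\sigma_0>0$ in (A) and with the separations
\begin{equation}\label{EqRn}
{\rm(A)}\ \ r_n=R^{\frac2{4-\beta}}\Big(\theta\sigma_0^4\Delta\sqrt{24/n}\Big)^{\frac{2-\beta}{4-\beta}},\qquad
{\rm(B)}\ \ r_n=R^{\frac2\beta}\Big(\theta\Delta\sqrt{24/n}\Big)^{\frac{2-\beta}\beta}.
\end{equation}
Put $c_n=\sigma_0^2$ in (A) and $c_n=r_n$ in (B). Both definitions then read $r_n^{4-\beta}=R^2(\theta c_n^2\Delta\sqrt{24/n})^{2-\beta}$. We assume
\begin{equation}\label{EqCond}
G(\sqrt{c_n\Delta})=o(c_n/\sqrt n),\qquad\text{and in (A) also }\ n\Delta^{2-\beta}/(\log n)^8\to\infty.
\end{equation}
For $\Delta=\frac1n$ and ${\cal M}=BG(\beta',R')$ this means $\beta'<1<\beta$ in (A) and $\beta'<2\beta/(6-\beta)$ in (B). For ${\cal M}=\{0\}$ the case $\Delta=1$ is included as well.

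The sharp form of \eqref{EqKey} is H\"older's inequality. Since $y_h^{\beta/2}\le\abs x^\beta$,
\begin{equation}\label{EqHolder}
\Big(\int y_h\,d\nu\Big)^{4-\beta}\le R^2\Big(\int y_h^2\,d\nu\Big)^{2-\beta}\qquad\text{for }\nu\in{\cal B}(\beta,R).
\end{equation}
It remains to estimate the last integral efficiently, which requires low frequencies.

\subsection{Test construction and properties}

Choose $t=t_n\to0$ so slowly that $t\ge1/\log n$ and $G(\sqrt{c_n\Delta})=o(t^2c_n/\sqrt n)$. For a reference value $c>0$ let $u=\sqrt{t/(c\Delta)}$ and $h=2/u$. With the empirical characteristic function $\hat\phi$ of the $Y_k$ define
\[
\hat V(c)=-\frac2t\log\abs{\hat\phi(u)},\qquad
\hat D(c)=\frac{\sqrt n}{\sqrt6\,t^2}\big(\log\abs{\hat\phi(2u)}-4\log\abs{\hat\phi(u)}\big).
\]
Replacing $\hat\phi$ by $\phi$ gives the population values
\[
V=\frac1c\Big(\sigma^2+\int y_h\,d\nu\Big),\qquad D=\sqrt{\frac n{24}}\,\frac1{c^2\Delta}\int y_h^2\,d\nu.
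\]
Because $y_h^2\le h^2y_h$ and $G(h)\le4t^{-1}G(\sqrt{c\Delta})$, we have uniformly over $\nu\in\cal M$ and $c\ge c_n/2$
\begin{equation}\label{EqMild}
V=\sigma^2/c+o(n^{-1/2}),\qquad D=o(1).
\end{equation}

\begin{lemma}\label{LemCLT}
Along arbitrary sequences of triplets and reference values, $\hat V\wedge2-V\wedge2=O_P(n^{-1/2}\log n)$. If $V\to1$, then $\hat D-D=O_P((\log n)^2)$. If in addition $D\le n^{1/4}$, then $\hat D-D\to N(0,1)$ in law.
\end{lemma}

\begin{proof}
We have $\E[\abs{\hat\phi-\phi}^2]\le1/n$ at each frequency, and $V\wedge2=-2t^{-1}\log(\abs{\phi(u)}\vee e^{-t})$. This proves the first claim. If $V\to1$, then $\abs{\phi(2u)}\ge\abs{\phi(u)}^4\to1$. Expanding the logarithms gives
\[
\hat D-D=\frac1{\sqrt n}\sum_{l=1}^n\xi_l+o_P(1),\qquad
\xi_l=\frac{W_{2,l}-4W_{1,l}+3}{\sqrt6\,t^2},\qquad W_{j,l}=\Re\frac{e^{ijuY_l}}{\phi(ju)}.
\]
The $\xi_l$ are independent, centred and bounded by $O(t^{-2})$, which proves the second claim.

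For the variance write $\zeta=e^{iux}$, so that $\abs{\zeta-1}^2=u^2y_h(x)$. For integers $\abs j,\abs k\le2$ we have $(\zeta^j-1)(\zeta^k-1)=-jk\abs{\zeta-1}^2+O(\abs{\zeta-1}^3)$. By the Cauchy--Schwarz inequality, $\Delta\int\abs{\zeta-1}^3d\nu\lesssim(D/\sqrt n)^{1/2}\le n^{-1/8}$. Therefore
\[
\frac{\phi((j+k)u)}{\phi(ju)\phi(ku)}=\exp\Big(-jk\Delta\sigma^2u^2+\Delta\int(\zeta^j-1)(\zeta^k-1)\,d\nu\Big)=e^{-jktV}+O(n^{-1/8}).
\]
Averaging over $\pm k$ yields $\Cov(W_{j,1},W_{k,1})=\cosh(jktV)-1+O(n^{-1/8})$. Since $\cosh4z-8\cosh2z+16\cosh z-9=6z^4+O(z^6)$, we obtain $\Var(\xi_1)\to1$. Lindeberg's theorem applies because $t^{-2}=o(\sqrt n)$.
\end{proof}

Put $\eps_n=n^{-1/2}(\log n)^2$. In problem (A) we
\begin{equation}\label{EqTestA}
\text{accept $H_0$ if }\ \abs{\hat V(\sigma_0^2)-1}\le\eps_n\ \text{ and }\ \hat D(\sigma_0^2)\le z_\alpha.
\end{equation}
This test does not involve $\beta$, $R$ or $\theta$.

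In problem (B) the reference value has to be estimated. Let $\tilde c$ be the sample median of $Z_k^2/(2\Delta z_{1/4}^2)$, $k\le\sqrt n$. Under $H_1$ we have $G(\sqrt{\sigma^2\Delta})/\sigma^2\le G(\sqrt{c_n\Delta})/c_n\to0$. The formula for $\chi$ then shows that $Z_1/\sqrt{2\sigma^2\Delta}\to N(0,1)$ uniformly. So we can fix $\tau_n\to0$, $\tau_n\ge\eps_n$, such that $\abs{\sigma^2/\tilde c-1}\le\tau_n/2$ with probability tending to one uniformly over $H_1$. We compute $\hat\phi$ from the remaining $n-o(n)$ increments, which does not affect Lemma \ref{LemCLT}, and
\begin{equation}\label{EqTestB}
\text{reject $H_0$ if }\ \tilde c\ge(1-\tau_n)r_n,\quad\abs{\hat V(\tilde c)-1}\le\tau_n\ \text{ and }\ \hat D(\tilde c)\le\theta-z_\alpha.
\end{equation}

\begin{theorem}\label{ThmSharp}
Let $\alpha\in(0,1)$ and assume \eqref{EqRn} and \eqref{EqCond}. In problems {\rm(A)} and {\rm(B)}, respectively, the tests \eqref{EqTestA} and \eqref{EqTestB} satisfy
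\[
\limsup_{n\to\infty}\sup_{H_0}P_\T(\text{reject})\le\alpha,\qquad
\lim_{n\to\infty}\inf_{H_1}P_\T(\text{reject})=\Phi(\theta-z_\alpha).
\]
Every sequence of tests with the first property has $\limsup_n\inf_{H_1}P_\T(\text{reject})\le\Phi(\theta-z_\alpha)$.
\end{theorem}

\begin{proof}
\emph{Level and power.} We argue along arbitrary sequences of triplets, which gives uniformity. By Lemma \ref{LemCLT} and a subsequence argument,
\begin{equation}\label{EqShift}
V\to1,\ \liminf D\ge\theta\quad\Longrightarrow\quad\limsup P(\hat D\le z)\le\Phi(z-\theta)\ \text{ for all }z.
\end{equation}

In (A) the level follows from \eqref{EqMild} and Lemma \ref{LemCLT}. Under $H_1$, triplets with $\abs{V-1}>2\eps_n$ lead to rejection with probability tending to one. For the others, note that $\eps_n=o(r_n)$ by \eqref{EqCond}. As $\sigma^2\le\sigma_0^2V$, they must eventually have $\sigma^2\le\sigma_0^2-r_n$, and hence $\int y_h\,d\nu\ge(1-o(1))r_n$. Then \eqref{EqHolder} gives $D\ge\theta-o(1)$, and by \eqref{EqShift} the power is at least $\Phi(\theta-z_\alpha)-o(1)$.

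In (B) we condition on $\tilde c=c$. Under $H_0$ only the case $c\ge(1-\tau_n)r_n$, $\abs{V-1}\le2\tau_n$ contributes to the limit. There $\int y_h\,d\nu=(1+o(1))c$, and \eqref{EqHolder} gives
\[
D\ge(1-o(1))\,\theta\,(c/r_n)^{\beta/(2-\beta)}\ge\theta-o(1).
\]
The level follows from \eqref{EqShift}. Under $H_1$ we may assume $\abs{\sigma^2/c-1}\le\tau_n/2$. By \eqref{EqMild} and Lemma \ref{LemCLT}, the first two conditions in \eqref{EqTestB} hold with probability tending to one, and $\hat D\to N(0,1)$. The power tends to $\Phi(\theta-z_\alpha)$.

\emph{A least favourable pair.} Write $c=c_n$, $r=r_n$. In (A) let $\eps=\tau=0$, and in (B) fix small $\eps,\tau>0$. Define $a$ by $r=(1-\tau)Ra^{2-\beta}$ and put
\[
\nu^*=\nu_{(1-\eps)r,a}\in{\cal B}(\beta,(1-\tau)R),\qquad\theta'=(1-\eps)(1-\tau)^{-2/(2-\beta)}\theta.
\]
Let $p_0,p_1$ be the densities of $Y_1/\sqrt{c\Delta}$ under $P_{c,0}$ and $P_{c-(1-\eps)r,\nu^*}$. The first is standard normal. The second has variance one and, for large $n$, a Gaussian component of variance at least $s$, where $s=1/2$ in (A) and $s=\eps$ in (B). Its higher even cumulants are
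\[
\kappa_k=\theta'\sqrt{24/n}\;\tilde a^{k-4},\quad k\ge4,\qquad\tilde a^2=\frac{a^2}{c\Delta}\asymp\frac c{r\sqrt n}\to0.
\]
In the notation of Lemma \ref{LemHell}, $\sqrt n(\Psi_1-\Psi_0)(w)$ is non-negative, bounded by $\theta'w^4/\sqrt{24}$, and converges to this bound. Fourier inversion, dominated by a multiple of $w^4e^{-sw^2/2}$, gives pointwise
\begin{equation}\label{EqDQM}
\sqrt n(\sqrt{p_1}-\sqrt{p_0})\to\frac12\,\frac{\theta'\He_4}{\sqrt{24}}\sqrt{p_0}.
\end{equation}
Moreover, $\sqrt nf$ converges in $L^2(g_s)$, and each $q_t$ in \eqref{EqPointwise} converges weakly to $N(0,1-s)$. Hence $n$ times the right-hand side of \eqref{EqPointwise} converges in $L^1$. By generalised dominated convergence, \eqref{EqDQM} also holds in $L^2$.

This is differentiability in quadratic mean with a score of norm $\theta'$. It implies that the log-likelihood ratio of the $n$ increments converges under $p_0$ to $N(-\theta'^2/2,\theta'^2)$, see van der Vaart \cite[Lemma 25.14]{vdV}. By the Neyman--Pearson lemma, tests of asymptotic level $\alpha'$ for either of the two laws have asymptotic power at most $\Phi(\theta'-z_{\alpha'})$ at the other. This proves the bound in (A).

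\emph{Removing the Gaussian remainder in} (B). We apply Proposition \ref{PropLower} with noise level $\eta=\tau/\sqrt n$, with volatility and gap both equal to $\eps c$, and with $G_+=0$, $G_-(x)=\tau Rx^{2-\beta}$. By the lower bound in \eqref{EqPower},
\[
\omega(\eps c;G_+,G_-)\ge(\tau R)^{\frac2{4-\beta}}\Big(\frac{\tau\eps^2c^2\Delta}{\sqrt n}\Big)^{\frac{2-\beta}{4-\beta}}=\tau\Big(\frac{\eps^2}{\theta\sqrt{24}}\Big)^{\frac{2-\beta}{4-\beta}}c.
\]
The exponent of $\eps$ is less than one. Given $\tau$, the condition of the proposition is thus met by a small $\eps$ that does not depend on $n$. We obtain $\nu'\in{\cal B}(\beta,\tau R)$ and, after convolution,
\[
H(P_{\eps c,\nu^*},P_{0,\nu^*+\nu'})\le H(P_{\eps c,0},P_{0,\nu'})\le\tau/\sqrt n.
\]
The corresponding laws of the $n$ increments are within total variation distance $\tau$, and $(0,0,\nu^*+\nu')$ belongs to $H_0$. A test of asymptotic level $\alpha$ therefore has asymptotic level $\alpha+\tau$ under $P_{\eps c,\nu^*}$. Its asymptotic power at $(c,0,0)$, which belongs to $H_1$, is at most $\Phi((1-\tau)^{-2/(2-\beta)}\theta-z_{\alpha+\tau})$. Let $\tau\downarrow0$.
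\end{proof}

\subsection{Discussion and extensions}

For asymptotic error probabilities $\alpha$ and $\alpha'$ with $\alpha+\alpha'<1$, the exact separation is \eqref{EqRn} with $\theta=z_\alpha+z_{\alpha'}$. In problem (A) adaptation to $\beta$ and $R$ costs nothing, even in the constant. The least favourable measures are supported in shrinking neighbourhoods of zero. Theorem \ref{ThmSharp} therefore also holds for the class $BG(\beta,R)$ of \cite{R}, with $2^{\beta-1}R$ in place of $R$ in \eqref{EqRn}.

Problem (B) asks whether a Brownian component is needed at all. A\"{\i}t-Sahalia and Jacod \cite{ASJ} test this for semimartingales by truncated power variations, and \cite{R} does so through the decay of $\abs\phi$ at a high frequency. The test \eqref{EqTestB} rejects the pure jump model for another reason: the increments have less kurtosis than any admissible jump measure with the same apparent volatility could produce. The number $24$ is the asymptotic variance of the empirical kurtosis of a normal sample. That the fourth cumulant is decisive agrees with \cite{CDM}, where the bounds hold up to unspecified constants. The bounded statistic $\hat D$, together with \eqref{EqHolder}, makes it possible to attain the constant uniformly and without moment conditions.

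When the first condition in \eqref{EqCond} fails, the jumps on both sides matter. Theorem \ref{ThmMain} then gives the order of the radius, but we do not obtain its constant.

\begin{problem}
Find the exact separation constant for $\Delta=\frac1n$ when $\sigma_0>0$ and $1\le\beta_0<\beta_1$, and when $\sigma_0=0$ and $\beta_1\ge2\beta_0/(6-\beta_0)$.
\end{problem}

\begin{thebibliography}{99}
\bibitem{ASJ} Y. A\"{\i}t-Sahalia and J. Jacod. Is Brownian motion necessary to model high-frequency data? \emph{Ann. Statist.} 38 (2010).
\bibitem{B} D. Belomestny. Spectral estimation of the fractional order of a L\'evy process. \emph{Ann. Statist.} 38 (2010).
\bibitem{CL04} T. T. Cai and M. G. Low. An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.} 32 (2004).
\bibitem{CL11} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39 (2011).
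\bibitem{CDM} A. Carpentier, C. Duval and E. Mariucci. Total variation distance for discretely observed L\'evy processes: a Gaussian approximation of the small jumps. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57 (2021); arXiv:1810.02998.
\bibitem{D} D. L. Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.} 16 (1988).
\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.
\bibitem{JR} J. Jacod and M. Rei\ss. A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. \emph{Ann. Statist.} 42 (2014); arXiv:1209.4173.
\bibitem{JT} J. Jacod and V. Todorov. Efficient estimation of integrated volatility in presence of infinite variation jumps. \emph{Ann. Statist.} 42 (2014); arXiv:1405.7483.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113 (1999).
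\bibitem{L} Y. Liu. Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542 (2026).
\bibitem{M} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18 (1990).
\bibitem{NR} M. H. Neumann and M. Rei\ss. Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15 (2009).
\bibitem{P} K. Papagiannouli. A Lepski\u{\i}-type stopping rule for the covariance estimation of multi-dimensional L\'evy processes. arXiv:2011.12697 (2020).
\bibitem{R} M. Rei\ss. Testing the characteristics of a L\'evy process. \emph{Stochastic Process. Appl.} 123 (2013).
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{WCG} Q. Wang, S. Chai and C. Gao. Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992 (2026).
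\end{thebibliography}

\end{document}
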